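# The Cost of Diagonalizing Polynomial Memory: Approximation, Optimality, and Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models store the history of a time series in a linear recurrence. The HiPPO recurrence stores $N$ orthogonal polynomial coefficients, but its eigenvectors are exponentially ill-conditioned, so practical models replace it by a different, diagonal recurrence. Existing guarantees for this replacement are either not uniform over inputs or deteriorate with $N$. We determine how many diagonal states are needed for error $\epsilon$ and condition number $\kappa$. Our results concern **Approximation**, **Optimality** and **Spectrum**:

- Every stable single-input system with $N$ states is simulated by a diagonal model with $O(N+N\log(1/\epsilon)/\log\kappa)$ states, for every $\kappa$ above an absolute constant.
- HiPPO-LegS needs this many states whenever $\kappa\le e^{cN}$. With $mN$ states, its best condition number is $\epsilon^{-1/m+o(1)}$, attained by an explicit algorithm.
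- We settle the S4D conjecture of Gu, Gupta, Goel and Ré. The largest frequency of the normal HiPPO matrix is $N^2/\pi-\pi/6+O(N^{-2})$, and we find the order of every other frequency.

## 1 Introduction

Linear recurrences are a basic component of models for long sequences. They run in time linear in the sequence length and keep a state of fixed size. The HiPPO framework [GDE+20] gives this state a meaning: it holds the coefficients of the past signal in an orthogonal polynomial basis. The S4 architecture [GGR22] is built on its Legendre variant, HiPPO-LegS.

Most later architectures use diagonal recurrences, which are simpler to implement [GGB22, GGGR22, OSG+23]. Diagonalizable matrices are dense, so this costs nothing in exact arithmetic. In finite precision the argument fails, because the eigenvector matrix of HiPPO has exponentially large entries [GGR22]. S4D avoids the difficulty by deleting a rank-one term, and recovers HiPPO in a limit as $N\to\infty$ [GGGR22]. However, the convergence is not uniform over inputs [YNM+24].

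The best repair known to us perturbs the matrix before diagonalizing it [YNM+24]. For a perturbation of norm $\eta$, its guarantee on the condition number is of order $N^{7/2}/\eta$. This leaves open whether polynomial memory can be diagonalized with a condition number independent of $N$, whether extra states help, and what the best trade-off is. The frequencies used by S4D were themselves described only by an empirical conjecture [GGGR22, Conjecture 5].

We answer these questions. The readout in our general upper bound resembles an estimator in the analysis of time series generation by Long, Song and Yang [LSY25]. They fit an orthogonal polynomial basis to the observed entries of a series by a pseudoinverse, and read the missing entries from the fit. Their error bound has a truncation term and a term governed by a smallest singular value. Diagonalization is an imputation problem of the same kind, since each diagonal state observes one value of the Laplace transform of the history. Here we may choose the observed points, and a good choice removes all dependence on $N$ from the conditioning. Our contributions are:

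- *Approximation.* Theorem 5.4 diagonalizes every stable single-input system. Theorem 5.5 gives an explicit construction for HiPPO-LegS.
- *Optimality.* Theorem 6.3 gives a matching lower bound for all diagonal models, with arbitrary complex poles.
- *Spectrum.* Theorem 7.1 resolves the S4D conjecture and identifies its constant.

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 sets up the polynomial basis and the algorithm. Sections 5, 6 and 7 state the results on approximation, optimality and the spectrum. Section 8 concludes. The remaining proofs are in the appendix.

## 2 Related Work

**Diagonal State Space Models.** Diagonal models were introduced in [GGB22] and simplified in [GGGR22]. The closest work is [YNM+24], which computes the difference between the S4 and S4D transfer functions and proposes to perturb and then diagonalize. It keeps exactly $N$ states and uses the general bound $4N^{3/2}(1+\|A\|/\eta)$ of [BKMS21] on the eigenvector condition number. Our bound is independent of $N$ even with exactly $N$ states. Real and complex diagonal models are separated in [RLC+24]. Recent papers study exact diagonal equivalence [Roc26] and the collapse of the Gram matrix of diagonal kernels [RD26].

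**Polynomial Bases and Least Squares.** Our pseudoinverse readout has the form of the estimator in [LSY25]. The basis we fit is the generalized orthonormal basis of system identification [HVB95]. We choose observation points by spectral sparsification [BSS12], as is done in active regression [CP19].

**Rational Functions.** The analytic tools are classical. The contour and the duality argument in Lemma 5.1 come from Carleson's proof of the corona theorem [Car62]. The rank-one family in Section 4.2 is a case of the perturbations studied by Clark [Cla72] and Crofoot [Cro94]. Averaging over it is the trapezoidal rule on a circle [TW14]. The last step of our lower bound is a length–area argument, related to Gonchar's bound for Zolotarev's problem [Gon69].

## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 defines simulation, and Section 3.3 recalls HiPPO-LegS.

### 3.1 Notations

We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\dagger$ for the pseudoinverse. The letters $C,c$ denote positive absolute constants. We write $x\asymp y$ if $cx\le y\le Cx$.

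Let $\mathbb C_+=\{z:\operatorname{Re}z>0\}$. We identify $h\in L^2(0,\infty)$ with its Laplace transform $g(z)=\int_0^\infty e^{-z\tau}h(\tau)\,d\tau$. These transforms form the Hardy space $\mathcal H$ on $\mathbb C_+$, with
$$\|g\|^2=\|h\|^2=\frac1{2\pi}\int_{\mathbb R}|g(iy)|^2\,dy.$$
For a measure $\nu$, we put $\|g\|_\nu^2=\int|g|^2d\nu$.

### 3.2 Problem Definition

The state of $x'=Ax+bu$ at time $t$ is a linear function of the history $h(\tau)=u(t-\tau)$.

**Definition 3.1 (System).** A system of size $N$ is a pair $A\in\mathbb C^{N\times N}$, $b\in\mathbb C^N$ such that the eigenvalues of $-A$ lie in $\mathbb C_+$ and $A+A^*+bb^*=0$. Its state map is
$$Xh=\int_0^\infty e^{\tau A}b\,h(\tau)\,d\tau .$$

The matrix identity says that $XX^*=I$. It is only a choice of coordinates: any stable single-input recurrence takes this form after we remove unreachable states and whiten the rest.

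**Definition 3.2 (Diagonal model).** A diagonal model of size $M$ has poles $-z_j$ with $z_j\in\mathbb C_+$, input weights $\beta_j\in\mathbb C$, and a readout $W\in\mathbb C^{N\times M}$. Its states obey $v_j'=-z_jv_j+\beta_ju$, so its state map is
$$Zg=(\beta_jg(z_j))_{j=1}^M .$$

**Definition 3.3 (Simulation).** The model is an $(\epsilon,\kappa)$-simulation of the system if
$$\|WZ-X\|\le\epsilon\qquad\text{and}\qquad\|W\|\,\|Z\|\le\kappa .$$

The first condition says that every convolution kernel the system can produce is matched to relative $L^2$ error $\epsilon$, over an infinite horizon. The second says that a relative error $\eta$ in the diagonal state vector, or in the readout, changes the output by at most $\kappa\eta\|h\|$. Thus $\log_2\kappa$ counts lost bits. If $M=N$ and $\epsilon=0$, then $W$ is an eigenvector matrix of $A$ and $\|W\|\|Z\|$ is its usual condition number.

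### 3.3 Polynomial Memory

**Definition 3.4 (LegS).** For $0\le n<N$, let $a_n=n+\frac12$ and $b_n=\sqrt{2n+1}$. Let
$$A_{nk}=-b_nb_k\ \ (k<n),\qquad A_{nn}=-a_n,\qquad A_{nk}=0\ \ (k>n).$$

This is a system, and the HiPPO-LegS matrix is $A-\frac12I$. The shift accounts for the exponential weight in HiPPO: its state is $x(t)=Xh$ with $h(\tau)=e^{-\tau/2}u(t-\tau)$. If we shift the poles of an $(\epsilon,\kappa)$-simulation by $-\frac12$ as well, its output $\widehat x$ satisfies
$$\|\widehat x(t)-x(t)\|^2\le\epsilon^2\int_0^\infty e^{-\tau}|u(t-\tau)|^2d\tau\le\epsilon^2\sup|u|^2 .$$
In particular, the two transfer functions differ by at most $\epsilon$ at every frequency.

## 4 Diagonalization as Polynomial Imputation

Section 4.1 defines the basis and the readout for a general system. Section 4.2 gives closed forms for LegS, and Section 4.3 states the algorithm.

### 4.1 Polynomial Basis and Readout

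Let $a_0,\dots,a_{N-1}$ be the eigenvalues of $-A$, with multiplicity. Define
$$\Theta(z)=\prod_{n=0}^{N-1}\frac{z-a_n}{z+\overline{a_n}},\qquad\varphi_n=X^*e_n .$$
The function $\Theta$ is a Blaschke product. It has modulus one on the imaginary axis and modulus less than one on $\mathbb C_+$.

**Lemma 4.1.** We have $\ker X=\Theta\mathcal H$. The functions $\Theta^j\varphi_n$, for $j\ge0$ and $0\le n<N$, form an orthonormal basis of $\mathcal H$.

Every history is therefore a power series in $\Theta$, and the state is its constant term. We recover this term by fitting a polynomial in $\Theta$ to the observed values.

**Definition 4.2 (Polynomial readout).** Let $\mathcal V_m=\operatorname{span}\{\Theta^j\varphi_n:j<m,\ n<N\}$. The polynomial readout of order $m$ is
$$W=(X|_{\mathcal V_m})\,(Z|_{\mathcal V_m})^\dagger .$$

### 4.2 A Rank-One Family

For LegS and $w\ne1$, let
$$A_w=A-\frac{w}{1-w}\,bb^\top,\qquad b_w=\frac{b}{1-w}.$$
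The member $w=0$ is LegS. The member $w=-1$, shifted by $-\frac12I$, is the S4D-LegS model.

**Lemma 4.3 (Closed forms).** For LegS,
$$\varphi_n(s)=\frac{b_n}{s+a_n}\prod_{k<n}\frac{s-a_k}{s+a_k},\qquad\big((sI-A_w)^{-1}b_w\big)_n=\frac{\varphi_n(s)}{1-w\Theta(s)},$$
and
$$(1-w)\det(sI-A_w)=\prod_n(s+a_n)-w\prod_n(s-a_n).$$
In particular, the eigenvalues of $A_w$ are the numbers $-z$ with $\Theta(z)=w$.

### 4.3 Diagonalization Algorithm

For $|w|<1$, the state of $(A_w,b_w)$ evaluates the power series of the history at $w$. Averaging over $m$ equally spaced points on a circle extracts the constant term of any polynomial of degree less than $m$.

> **Algorithm 1.** Stable diagonalization of LegS
>
> **Input:** $N$, an integer $m\ge1$, and a radius $r\in(0,\frac12]$.
>
> 1. For each of the $m$ solutions of $w^m=ir^m$:
>    - Compute an eigendecomposition $A_w=V\operatorname{diag}(-z_j)V^{-1}$.
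>    - Set $\beta_j=\sqrt{2\operatorname{Re}z_j}$ and $W_w=V\operatorname{diag}\big((V^{-1}b_w)_j/\beta_j\big)$.
> 2. Let $W$ be $\frac1m$ times the horizontal concatenation of the matrices $W_w$.
>
> **Output:** all $mN$ pairs $(z_j,\beta_j)$, and $W$.

## 5 Approximation

Section 5.1 constructs good observation points. Section 5.2 states the upper bounds.

### 5.1 Basic Tools

The first two lemmas hold for every system. They say that the state can be read stably from points where $\Theta$ is small.

**Lemma 5.1.** There is an absolute constant $\alpha\ge1$ with the following property. For every $\delta\in(0,\frac12]$ there is a finite measure $\nu$, compactly supported in $\{z\in\mathbb C_+:|\Theta(z)|\le\delta\}$, such that
$$\|Xg\|\le\|g\|_\nu\le\delta^{-\alpha}\|g\|\qquad\text{for all }g\in\mathcal H .$$

**Lemma 5.2.** For every $\delta\in(0,\frac12]$ and $m\ge1$, there is a diagonal state map $Z$ of size at most $8mN$ such that

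- $|\Theta(z_j)|\le\delta$ for every $j$;
- $\|Xg\|\le\|Zg\|$ for every $g\in\mathcal V_m$;
- $\|Z\|\le6\delta^{-\alpha}$.

The third lemma is specific to LegS.

**Lemma 5.3.** Let $0<\rho\le\frac12$. Suppose that the open disc of radius $\rho$ about $w$ lies in the unit disc and avoids $[-\frac14,\frac14]$. Then $\Theta(z)=w$ has $N$ distinct solutions $z_j\in\mathbb C_+$. The map $Z_wg=(\sqrt{2\operatorname{Re}z_j}\,g(z_j))_j$ satisfies $\|Z_w\|^2\le C\log(1/\rho)$ and has a right inverse of norm at most $\|Z_w\|/\rho$.

### 5.2 Main Theorem I: Approximation

**Theorem 5.4 (Informal version of Theorem C.1).** For every $\kappa$ above an absolute constant, every system of size $N$ has an $(\epsilon,\kappa)$-simulation of size
$$O\Big(N+N\,\frac{\log(1/\epsilon)}{\log\kappa}\Big).$$

The theorem needs no eigenvalue separation and no stability margin, and it allows Jordan blocks.

**Theorem 5.5 (Informal version of Theorem C.2).** For LegS and every $N$, Algorithm 1 attains error $\epsilon$ with each of the following:

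- $N$ states and $\kappa=O(\epsilon^{-1}\log(2/\epsilon))$;
- $mN$ states and $\kappa=O_m(\epsilon^{-1/m}\log(2/\epsilon))$;
- $N\lceil\log_2(2/\epsilon)\rceil$ states and $\kappa=O(1)$.

## 6 Optimality

The lower bound compares transfer functions to the left of the imaginary axis. Section 6.1 shows that a well-conditioned diagonal model stays small there on average, while LegS grows exponentially. Their difference must then change quickly along many horizontal lines, which requires many poles. Section 6.2 states the result.

### 6.1 Basic Tools

**Lemma 6.1.** Suppose that $\|Z\|\le1$ and that $\gamma\in\mathbb C^M$ has $\|\gamma\|\le\kappa$. Let $\widetilde f(s)=\sum_j\gamma_j\beta_j/(s+z_j)$. For $0<D\le T$,
$$\int_{-T}^T\int_0^D|\widetilde f(-x+iy)|\,dx\,dy\le C\kappa D\sqrt T .$$

**Lemma 6.2.** Let $0<\eta\le\frac14$, $R=16/\eta^2$ and $I=\{y:N/R\le|y|\le RN\}$. For LegS, put $d(y)=\sum_n2a_n/(a_n^2+y^2)$. Then:

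- $(1+R^2)^{-1}\le d(y)\le R^2$ on $I$, and $\int_Id(y)\,dy\ge(1-\eta)2\pi N$.
- For $y\in I$ and $0\le x\le\eta N/(R^2(1+R^2))$,
$$|\varphi_{N-1}(-x+iy)|\ge\frac{e^{(1-\eta)x\,d(y)}}{(R+2)\sqrt N}.$$

### 6.2 Main Theorem II: Optimality

**Theorem 6.3 (Informal version of Theorem C.3).** For every $\eta>0$ there is $K$ such that, when $N\ge K\log(K\kappa)$, every $(\epsilon,\kappa)$-simulation of LegS satisfies
$$M\ge N\qquad\text{and}\qquad M+N\ge(1-\eta)\,N\,\frac{\log(\kappa/\epsilon)}{\log(K\kappa)} .$$

**Corollary 6.4.** There are absolute constants $\kappa_1,c>0$ such that the following hold for LegS.

1. For $\epsilon\in(0,1)$ and $\kappa_1\le\kappa\le e^{cN}$, the smallest $(\epsilon,\kappa)$-simulation has size $M\asymp N+N\log(1/\epsilon)/\log\kappa$.
2. Fix an integer $m\ge1$, and let $\epsilon\to0$ with $\log(1/\epsilon)=o(N)$. The smallest condition number attainable with $mN$ states is $\epsilon^{-1/m+o(1)}$.

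*Proof.* The upper bounds are Theorems C.1 and C.2. For the first lower bound, apply Theorem C.3 with $\eta=\frac18$ and use $2M\ge M+N$. For the second, we may assume $\kappa\le1/\epsilon$. Then Theorem C.3 eventually applies for each fixed $\eta$ and gives
$$(m+4\eta)\log\kappa\ge(1-4\eta)\log(1/\epsilon)-(m+1)\log K .$$
Let $\epsilon\to0$ and then $\eta\to0$. ∎

In the range of part 1, LegS is therefore the hardest system to diagonalize, up to a constant factor. In that range, no diagonal model of any finite size simulates it exactly.

## 7 Spectrum

S4D-LegS uses the eigenvalues of the normal matrix $A_{-1}-\frac12I$. Since $A_{-1}$ is skew-symmetric, they all have real part $-\frac12$. Let $\omega_0>\omega_1>\cdots$ be their positive imaginary parts. Conjecture 5 of [GGGR22] predicts that $\omega_0$ differs from $N^2/\pi$ by an asymptotic constant of size about $0.5236$, and that $\omega_k$ scales inversely with $k$.

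### 7.1 Main Theorem III: Spectrum

**Theorem 7.1 (Informal version of Theorem C.4).** With $q=2k+1<N$, uniformly in $k$ and $N$,
$$\omega_k=\frac{N^2}{\pi q}-\frac{\pi q}{6}+O\Big(\frac{q^3}{N^2}\Big)\qquad\text{and}\qquad\omega_k\asymp\frac Nq\cdot\frac{N-q}{\log(eN/(N-q))}.$$

The constant is thus $\pi/6=0.52359\ldots$, and it enters with a minus sign. The inverse law holds whenever $q/N$ stays bounded away from one. The lowest frequencies fall below it, and the smallest has order $1/\log N$.

## 8 Conclusion

Viewing diagonal states as observations for polynomial imputation gives the trade-off between size, accuracy and conditioning. A factor $O(\log(1/\epsilon))$ in size makes every stable single-input recurrence diagonal with bounded condition number, and HiPPO-LegS requires this factor. The rank-one family behind our algorithm also determines the S4D spectrum.

The results concern representation by time-invariant models. They do not address training or input-dependent transitions. For general systems, our theorem proves existence with unspecified absolute constants. We do not know whether exactly $N$ states always suffice with a condition number depending only on $\epsilon$.

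## References

- [BKMS21] J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 2021.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- [Car62] L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Ann. of Math.*, 1962.
- [Cla72] D. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 1972.
- [CP19] X. Chen, E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- [Cro94] R. Crofoot. Multipliers between invariant subspaces of the backward shift. *Pacific J. Math.*, 1994.
- [Dur70] P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.
- [GDE+20] A. Gu, T. Dao, S. Ermon, A. Rudra, C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. *NeurIPS*, 2020.
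- [GGB22] A. Gupta, A. Gu, J. Berant. Diagonal state spaces are as effective as structured state spaces. *NeurIPS*, 2022.
- [GGGR22] A. Gu, A. Gupta, K. Goel, C. Ré. On the parameterization and initialization of diagonal state space models. *NeurIPS*, 2022.
- [GGR22] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.
- [Gon69] A. Gonchar. Zolotarev problems connected with rational functions. *Math. USSR-Sbornik*, 1969.
- [HVB95] P. Heuberger, P. Van den Hof, O. Bosgra. A generalized orthonormal basis for linear dynamical systems. *IEEE Trans. Automat. Control*, 1995.
- [LSY25] J. Long, Z. Song, C. Yang. Theoretical foundation of flow-based time series generation: Provable approximation, generalization, and efficiency. arXiv, March 2025.
- [Nik86] N. Nikolski. *Treatise on the Shift Operator*. Springer, 1986.
- [OSG+23] A. Orvieto et al. Resurrecting recurrent neural networks for long sequences. *ICML*, 2023.
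- [RD26] Diagonal state space models are rational dictionaries: Closed-form orthogonalization removes kernel-bank collapse. arXiv:2612.21828.
- [RLC+24] Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. *NeurIPS*, 2024.
- [Roc26] D. Rochau. Diagonal equivalence in state space models: Characterization, retrieval rank, and selective extensions. arXiv:2611.03101.
- [TW14] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.
- [YNM+24] A. Yu, A. Nigmetov, D. Morozov, M. Mahoney, N. B. Erichson. Robustifying state-space models for long sequences via approximate diagonalization. *ICLR*, 2024.

# Appendix

**Roadmap.** Section A states three published results. Section B proves the lemmas of Section 4. Section C proves the main results.

## A Tools from Previous Work

**Fact A.1 (Carleson's contour and embedding theorems; [Car62], [Dur70, Chapters 9 and 12]).** There is an absolute constant $c_1$ with the following property. For every finite Blaschke product $B$ on the unit disc and every $\delta\in(0,\frac12]$, there is a finite union $\Gamma$ of closed rectifiable curves in the open disc such that

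- $\Gamma$ winds once around each zero of $B$;
- $\delta^{c_1}\le|B|\le\delta$ on $\Gamma$;
- $\int_\Gamma|g|^2|d\zeta|\le\delta^{-c_1}\|g\|^2$ for every $g$ in the Hardy space $H^2$ of the disc.

The contour theorem bounds the Carleson norm of arclength by a fixed power of $1/\delta$. The embedding theorem turns this into the third property.

**Fact A.2 (Separated points; [Nik86, Lecture VII], in half-plane form).** Let $0<\rho\le\frac12$. Suppose that $z_1,\dots,z_N\in\mathbb C_+$ satisfy $\prod_{k\ne j}|z_j-z_k|/|z_j+\overline{z_k}|\ge\rho$ for every $j$. Then, for all $g\in\mathcal H$,
$$\sum_j2\operatorname{Re}z_j\,|g(z_j)|^2\le C\log(1/\rho)\|g\|^2 .$$

**Fact A.3 (Sparsification; [BSS12]).** For any finite family of vectors $v_j\in\mathbb R^D$, there are weights $s_j\ge0$, at most $4D$ of them nonzero, such that
$$\sum_jv_jv_j^\top\preceq\sum_js_jv_jv_j^\top\preceq9\sum_jv_jv_j^\top .$$

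## B Basic Calculations

*Proof of Lemma 4.1.* By the holomorphic functional calculus, $Xg=g(-A)b$. If $g\in\Theta\mathcal H$, then $g$ is divisible by the characteristic polynomial of $-A$, so $Xg=0$. Both $\Theta\mathcal H$ and $\ker X$ have codimension $N$, so they are equal.

Since $XX^*=I$, the $\varphi_n$ form an orthonormal basis of $(\Theta\mathcal H)^\perp$. Multiplication by $\Theta$ is an isometry, so induction gives the orthogonal decomposition
$$\mathcal H=\mathcal V_m\oplus\Theta^m\mathcal H ,\tag{1}$$
with the stated orthonormal basis of $\mathcal V_m$. A function in every $\Theta^m\mathcal H$ vanishes to infinite order at $a_0$ and is zero. Hence the basis is complete. ∎

*Proof of Lemma 4.3.* The kernel $e^{\tau A}b$ is real, so $\varphi(s)=(sI-A)^{-1}b$. Put $p_n=1-\sum_{k<n}b_k\varphi_k$. Row $n$ of this linear system reads $(s+a_n)\varphi_n=b_np_n$. Since $b_n^2=2a_n$,
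$$p_{n+1}=p_n\,\frac{s-a_n}{s+a_n}.$$
This proves the formula for $\varphi_n$ and gives $1-b^\top\varphi=\Theta$. Consequently,
$$1+\frac w{1-w}\,b^\top(sI-A)^{-1}b=\frac{1-w\Theta(s)}{1-w}.$$
The other two formulas follow from the Sherman–Morrison identity and the matrix determinant lemma. Substituting $s=-z$ gives the eigenvalues. ∎

## C Missing Proofs

Sections C.1, C.2 and C.3 prove the results of Sections 5, 6 and 7, respectively.

### C.1 Approximation

*Proof of Lemma 5.1.* By Lemma 4.1, $\|Xg\|=\operatorname{dist}(g,\Theta\mathcal H)$. The Cayley transform gives a unitary map from $\mathcal H$ onto $H^2$ of the disc. This map composes with a conformal map and multiplies by a nonvanishing function. It sends $\Theta\mathcal H$ to $BH^2$, where $B$ is the transplanted Blaschke product. The multiplier can be absorbed into $\nu$, so it suffices to work in the disc.

Take $\Gamma$ from Fact A.1, and write $\|g\|_\Gamma^2=\int_\Gamma|g|^2|d\zeta|$. With suprema over $f\in H^2$ of norm at most one,
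$$\begin{aligned}
\operatorname{dist}(g,BH^2)&=\sup_f\Big|\frac1{2\pi i}\oint_{|\zeta|=1}\frac{gf}{B}\,d\zeta\Big|\\
&=\sup_f\Big|\frac1{2\pi i}\oint_\Gamma\frac{gf}{B}\,d\zeta\Big|\\
&\le\delta^{-3c_1/2}\|g\|_\Gamma .
\end{aligned}$$
The first step uses $|B|=1$ on the circle and $(H^2)^\perp=\overline{\zeta H^2}$. The second is the residue theorem. The third uses Cauchy–Schwarz and Fact A.1.

Let $\nu$ be $\delta^{-3c_1}$ times arclength on $\Gamma$. Then $\operatorname{dist}(g,BH^2)\le\|g\|_\nu\le\delta^{-2c_1}\|g\|$. Take $\alpha=\max\{1,2c_1\}$. ∎

*Proof of Lemma 5.2.* Take $\nu$ from Lemma 5.1. Its support is compact. By Carathéodory's theorem, the quadratic form $\|g\|_\nu^2$ on $\mathcal V_m$ is a finite nonnegative combination of forms $|g(z)|^2$ with $z\in\operatorname{supp}\nu$.

Regard $\mathcal V_m$ as a real space of dimension $2mN$, and write $|g(z)|^2=(\operatorname{Re}g(z))^2+(\operatorname{Im}g(z))^2$. Fact A.3 gives at most $8mN$ points $z_j\in\operatorname{supp}\nu$, weights $s_j\ge0$ and numbers $\theta_j\in\{1,-i\}$ with
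$$\|g\|_\nu^2\le\sum_js_j\big(\operatorname{Re}(\theta_jg(z_j))\big)^2\le9\|g\|_\nu^2\qquad(g\in\mathcal V_m).$$
Add these inequalities for $g$ and $ig$, and set $\beta_j=\sqrt{s_j/2}$. Together with Lemma 5.1, this gives
$$\|Xg\|\le\|g\|_\nu\le\|Zg\|\le3\|g\|_\nu\le3\delta^{-\alpha}\|g\|\qquad(g\in\mathcal V_m).$$

For a general unit vector $g$, use (1) to write $g=g_1+\Theta^mg_2$ with $g_1\in\mathcal V_m$ and $\|g_1\|,\|g_2\|\le1$. Since $|\Theta(z_j)|\le\delta$,
$$\|Zg\|\le3\delta^{-\alpha}+\delta^m\|Z\| .$$
The norm $\|Z\|$ is finite because there are finitely many points. As $\delta^m\le\frac12$, we get $\|Z\|\le6\delta^{-\alpha}$. ∎

**Theorem C.1 (Formal version of Theorem 5.4).** Assume that

- $(A,b)$ is a system of size $N$;
- $\epsilon\in(0,1)$ and $\kappa\ge\max\{36,4^\alpha\}$, with $\alpha$ from Lemma 5.1.

Then there is an $(\epsilon,\kappa)$-simulation of size at most $24\alpha N\big(1+\log(1/\epsilon)/\log\kappa\big)$.

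*Proof.* Set
$$\delta=\kappa^{-1/(2\alpha)}\le\tfrac12,\qquad m=\big\lceil2\alpha\big(1+\log(1/\epsilon)/\log\kappa\big)\big\rceil .$$
Take $Z$ from Lemma 5.2 and the polynomial readout $W$ of order $m$. The size $8mN$ is within the stated bound.

Since $\|Xg\|\le\|Zg\|$ on $\mathcal V_m$, the map $Zg\mapsto Xg$ is a well-defined contraction on $Z\mathcal V_m$. The readout $W$ equals this map there and vanishes on the orthogonal complement. Hence $WZ=X$ on $\mathcal V_m$ and $\|W\|\le1$. It follows that $\|W\|\|Z\|\le6\sqrt\kappa\le\kappa$.

For a unit vector $g=g_1+\Theta^mg_2$ as in (1),
$$\|(WZ-X)g\|=\|WZ(\Theta^mg_2)\|\le\delta^m\|W\|\|Z\|\le\delta^m\kappa\le\epsilon .$$
The first step uses exactness on $\mathcal V_m$ and $\ker X=\Theta\mathcal H$. The second uses $|\Theta(z_j)|\le\delta$. The last uses the choice of $m$. ∎

*Proof of Lemma 5.3.* We first locate the critical values of $\Theta$ on $\mathbb C_+$. Its zeros are simple, and
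$$\frac{\Theta'(z)}{\Theta(z)}=\sum_n\frac{2a_n}{z^2-a_n^2}.$$
If $z\in\mathbb C_+$ is not real, the imaginary parts of all terms have the same strict sign. If $z>0$ lies outside $[a_0,a_{N-1}]$, the terms themselves have the same sign. So every critical point lies in some interval $[a_n,a_{n+1}]$.

On this interval $\Theta$ is real. Since $a_{n+1}\le3a_n$, the factors with indices $n$ and $n+1$ each have modulus at most $\frac12$. All critical values therefore lie in $[-\frac14,\frac14]$.

The map $\Theta$ from $\mathbb C_+$ to the unit disc is proper of degree $N$. The disc of radius $\rho$ about $w$ contains no critical value, so $\Theta$ has $N$ distinct holomorphic inverse branches on it. Let $z_j$ be their values at $w$, and put $x_j=\operatorname{Re}z_j$. By the Schwarz lemma, the derivative of the $j$-th branch at $w$ has modulus at most $2x_j/\rho$. Hence $2x_j|\Theta'(z_j)|\ge\rho$.

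The function $B=(\Theta-w)/(1-\overline w\Theta)$ is a Blaschke product with zeros $z_j$. Therefore
$$\prod_{k\ne j}\frac{|z_j-z_k|}{|z_j+\overline{z_k}|}=2x_j|B'(z_j)|=\frac{2x_j|\Theta'(z_j)|}{1-|w|^2}\ge\rho ,$$
and Fact A.2 bounds $\|Z_w\|$.

Finally, let $g_j(s)=\sqrt{2x_j}\,B(s)/(s-z_j)\in\mathcal H$. Then $Z_wg_j=2x_jB'(z_j)e_j$. On the imaginary axis, $|B|=1$ and $1/(s-z_j)=-\overline{1/(s+\overline{z_j})}$. Since $Z_w^*e_j=\sqrt{2x_j}/(s+\overline{z_j})$, every $v\in\mathbb C^N$ satisfies
$$\Big\|\sum_jv_jg_j\Big\|=\|Z_w^*\overline v\|\le\|Z_w\|\|v\| .$$
Thus $e_j\mapsto g_j/(2x_jB'(z_j))$ defines a right inverse of norm at most $\|Z_w\|/\rho$. ∎

**Theorem C.2 (Formal version of Theorem 5.5).** Assume that

- $N,m\ge1$ and $r\in(0,\frac12]$;
- $\rho=r/m$ if $r<\frac12$, and $\rho=\frac14$ if $r=\frac12$.

Then Algorithm 1 is well defined and returns a $\big(2r^m,\ C\rho^{-1}\log(1/\rho)\big)$-simulation of LegS of size $mN$.

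Taking $r=\min\{\frac12,(\epsilon/2)^{1/m}\}$ gives the three cases of Theorem 5.5.

*Proof.* Each chosen $w$ has $|\operatorname{Im}w|\ge r\sin(\pi/(2m))\ge r/m$. If $r=\frac12$, its distance from $[-\frac14,\frac14]$ is also at least $\frac14$. So Lemma 5.3 applies. By Lemma 4.3, $A_w$ is stable and has distinct eigenvalues. By construction, the state map $X_w$ of $(A_w,b_w)$ equals $W_wZ_w$.

**Error.** For $g\in\mathcal H$, let $\xi_j=(\langle g,\Theta^j\varphi_n\rangle)_n\in\mathbb C^N$. Lemma 4.1 gives $\xi_0=Xg$ and $\sum_j\|\xi_j\|^2=\|g\|^2$. Expand $1/(1-w\Theta)$ in Lemma 4.3 as a geometric series. Each $\Theta^j\varphi_n$ is the transform of a real function, so
$$X_wg=\sum_{j\ge0}w^j\xi_j,\qquad\|X_w\|\le(1-r^2)^{-1/2}\le2 .$$
Averaging over the solutions of $w^m=ir^m$ removes every power not divisible by $m$. Therefore
$$\|(WZ-X)g\|=\Big\|\sum_{l\ge1}(ir^m)^l\xi_{lm}\Big\|\le\frac{r^m}{\sqrt{1-r^{2m}}}\|g\|\le2r^m\|g\| .$$

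**Conditioning.** Multiply $X_w=W_wZ_w$ by the right inverse from Lemma 5.3. This gives $\|W_w\|\le2\|Z_w\|/\rho$. Also $\|Z\|\le\sqrt m\max_w\|Z_w\|$ and $\|W\|\le\max_w\|W_w\|/\sqrt m$. Hence
$$\|W\|\|Z\|\le2\rho^{-1}\max_w\|Z_w\|^2\le C\rho^{-1}\log(1/\rho).\qquad∎$$

### C.2 Optimality

*Proof of Lemma 6.1.* For $k\in\mathbb Z$, define
$$Q_k=\{-x+iy:0\le x\le D,\ kD\le y\le(k+1)D\},\qquad p_k=D+ikD .$$
Then $|s-p_k|\le3D$ on $Q_k$. For every $z\in\mathbb C_+$,
$$\operatorname*{avg}_{s\in Q_k}\frac1{|s+z|}\le\frac{24}{|p_k+z|}.\tag{2}$$
Indeed, if $|p_k+z|\ge6D$, then $|s+z|\ge|p_k+z|/2$. Otherwise, comparison with a disc of area $D^2$ centered at $-z$ bounds the average by $2\sqrt\pi/D\le4/D$.

Applying $\|Z\|\le1$ to the function $1/(s+p_k)$ gives
$$\sum_j\frac{|\beta_j|^2}{|p_k+z_j|^2}\le\frac1{2D}.\tag{3}$$
It follows that
$$\begin{aligned}
\operatorname*{avg}_{Q_k}|\widetilde f-\widetilde f(p_k)|&\le72D\sum_j\frac{|\gamma_j||\beta_j|}{|p_k+z_j|^2}\\
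&\le\frac{72}{\sqrt{2D}}\Big(\sum_j|\gamma_j|^2\frac{D^2}{|p_k+z_j|^2}\Big)^{1/2}.
\end{aligned}$$
The first step subtracts the partial fractions and uses (2). The second uses Cauchy–Schwarz and (3). For every $z\in\mathbb C_+$,
$$\sum_k\frac{D^2}{|p_k+z|^2}\le\sum_k\frac1{1+(k+\operatorname{Im}z/D)^2}\le1+\pi .$$
So the squares of these averages sum to at most $C\kappa^2/D$.

Next, $\|\widetilde f\|\le\kappa$, because $\widetilde f$ is the transform of the kernel of the functional $\gamma^\top Z$. The open discs of radius $D/2$ about the $p_k$ are disjoint and lie in a vertical strip of width $D$ inside $\mathbb C_+$. The mean value inequality gives
$$\sum_k|\widetilde f(p_k)|^2\le\frac4{\pi D^2}\cdot2\pi D\|\widetilde f\|^2\le\frac{8\kappa^2}D .$$

Combining the two bounds, $\sum_k(\operatorname{avg}_{Q_k}|\widetilde f|)^2\le C\kappa^2/D$. At most $4T/D$ squares, each of area $D^2$, cover the domain of integration. Cauchy–Schwarz over these squares finishes the proof. ∎

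*Proof of Lemma 6.2.* The pointwise bounds on $d$ follow from $\sum_n2a_n=N^2$ and $a_n\le N$. We have $\int_{\mathbb R}d=2\pi N$, and
$$\int_{\mathbb R\setminus I}d=4\sum_n\Big(\arctan\frac N{Ra_n}+\arctan\frac{a_n}{RN}\Big)\le\frac{16N}{\sqrt R}+\frac{4N}R\le5\eta N .$$
Here we used $\arctan t\le\min\{t,2\sqrt t\}$ and $\sum_na_n^{-1/2}\le2\sqrt N$. This proves the first claim.

For $x$ and $y$ as in the second claim,
$$\begin{aligned}
\log|\Theta(-x+iy)|&=\sum_n\int_{a_n-x}^{a_n+x}\frac{v}{v^2+y^2}\,dv\\
&\ge x\,d(y)-Nx^2/y^2\\
&\ge(1-\eta)x\,d(y).
\end{aligned}$$
The second step holds because the integrand is $y^{-2}$-Lipschitz. The third uses $Nx/y^2\le R^2x/N\le\eta/(1+R^2)\le\eta d(y)$.

By Lemma 4.3, $\varphi_{N-1}(s)=b_{N-1}\Theta(s)/(s-a_{N-1})$. The claim follows from $b_{N-1}\ge\sqrt N$ and $|s-a_{N-1}|\le(R+2)N$. ∎

**Theorem C.3 (Formal version of Theorem 6.3).** For every $\eta\in(0,\frac14)$ there is $K=K(\eta)\ge2$ with the following property. Assume that

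- $\epsilon\in(0,1)$, $\kappa\ge1$ and $N\ge K\log(K\kappa)$;
- LegS of size $N$ has an $(\epsilon,\kappa)$-simulation of size $M$.

Then $M\ge N$ and
$$M+N\ge(1-4\eta)\,N\,\frac{\log(\kappa/\epsilon)}{\log(K\kappa)} .$$

*Proof.* If $M<N$, some unit vector $v$ has $v^*W=0$. Then $1=\|v^*X\|\le\epsilon$, a contradiction.

Rescale so that $\|Z\|=1$ and $\|W\|\le\kappa$. Let $\gamma^\top$ be the last row of $W$, and define $\widetilde f$ as in Lemma 6.1. Then
$$F=\varphi_{N-1}-\widetilde f$$
is rational of degree at most $M+N$. It is the transform of the kernel of the last row of $X-WZ$, so $\|F\|\le\epsilon$.

Take $R$, $I$ and $d$ from Lemma 6.2. For a constant $K_1=K_1(\eta)\ge1$ chosen below, set
$$L=\log\big(2(R+2)K_1\kappa\big),\qquad x(y)=\frac L{(1-\eta)d(y)},\qquad D=2(1+R^2)L .$$
For $y\in I$, the interval $J_y=[x(y),(1+\eta)x(y)]$ lies in $[0,D]$ and has length at least $\eta L/R^2$.

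We take $K$ large in terms of $\eta$ and $K_1$, so that $L\le\log(K\kappa)$ and $D\le\eta N/(R^2(1+R^2))$. Lemma 6.2 then gives
$$|\varphi_{N-1}(-x+iy)|\ge2K_1\kappa/\sqrt N\qquad(y\in I,\ x\in J_y).\tag{4}$$

**Removing exceptional lines.** Let $E_1$ be the set of $y\in I$ for which $|\widetilde f(-x+iy)|>K_1\kappa/\sqrt N$ for all $x\in J_y$. Lemma 6.1, with $T=RN$, gives
$$|E_1|\cdot\frac{\eta L}{R^2}\cdot\frac{K_1\kappa}{\sqrt N}\le C\kappa D\sqrt{RN}.$$
Let $E_2$ be the set of $y$ with $|F(iy)|>K_1\epsilon/\sqrt N$. Since $\|F\|\le\epsilon$, we have $|E_2|\le2\pi N/K_1^2$.

The ratio $D/L$ depends only on $\eta$. We can therefore choose $K_1$, depending only on $\eta$, so that both sets have measure at most $\eta N/R^2$. Let $Y$ be $I\setminus(E_1\cup E_2)$, with the finitely many heights of poles of $F$ also removed. By Lemma 6.2,
$$\int_Yd(y)\,dy\ge(1-\eta)2\pi N-2\eta N\ge(1-2\eta)2\pi N.\tag{5}$$

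**Length and area.** Put $\Delta=\log(\kappa/\epsilon)>0$ and
$$\Omega=\{s:K_1\epsilon/\sqrt N<|F(s)|<K_1\kappa/\sqrt N\}.$$
Fix $y\in Y$. At $iy$, the value $|F|$ is at most the lower threshold. By (4) and the definition of $E_1$, it is at least the upper threshold at $-x+iy$ for some $x\in J_y$.

The integral of $\mathbf 1_\Omega|F'/F|$ along the segment between these two points is therefore at least $\Delta$. The segment has length at most $(1+\eta)x(y)$. By Cauchy–Schwarz,
$$\int_{\mathbb R}\Big(\mathbf 1_\Omega\Big|\frac{F'}F\Big|^2\Big)(-x+iy)\,dx\ge\frac{(1-\eta)\Delta^2d(y)}{(1+\eta)L}.$$
Integrating over $Y$ gives
$$(1-4\eta)\frac{2\pi N\Delta^2}L\le\iint_\Omega\Big|\frac{F'}F\Big|^2\le2\pi(M+N)\Delta .$$
The first step uses (5). The second changes variables to $\zeta=F(s)$: each value is taken at most $M+N$ times, and $|\zeta|^{-2}$ has integral $2\pi\Delta$ over the annulus between the thresholds. Divide by $2\pi\Delta$ and use $L\le\log(K\kappa)$. ∎

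### C.3 Spectrum

**Theorem C.4 (Formal version of Theorem 7.1).** Assume that

- $N\ge2$ and $0\le k<\lfloor N/2\rfloor$;
- $q=2k+1$.

Then $\omega_k$ is the unique positive solution of
$$\sum_{n=0}^{N-1}\arctan\frac{n+1/2}{\omega}=\frac{\pi q}2 ,\tag{6}$$
and these solutions are all the positive frequencies. With absolute implied constants,
$$\omega_k=\frac{N^2}{\pi q}-\frac{\pi q}6+O\Big(\frac{q^3}{N^2}\Big),\qquad\omega_k\asymp\frac Nq\cdot\frac{N-q}{\log(eN/(N-q))}.$$

*Proof.* Let $\Phi(\omega)$ be the left side of (6). By Lemma 4.3, for $\omega>0$,
$$\det(i\omega I-A_{-1})=\frac{i^N}2\Big(\prod_n(\omega-ia_n)+\prod_n(\omega+ia_n)\Big)=i^N\cos\Phi(\omega)\prod_n\sqrt{\omega^2+a_n^2}.$$
The function $\Phi$ decreases strictly from $N\pi/2$ to $0$. This proves the characterization (6).

Write $\omega=\omega_k$ and $\overline\omega=N^2/(\pi q)$. From $\frac\pi4\min\{t,1\}\le\arctan t\le t$ and $\sum_na_n=N^2/2$, we obtain
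$$\frac{N^2}{4\max\{\omega,N\}}\le q\le\frac{N^2}{\pi\omega}.\tag{7}$$

**Case $\omega\ge N$.** By (7), $\omega\asymp\overline\omega$ and $q\le N/\pi$. This gives the order estimate.

For the expansion, use $\arctan t=t-t^3/3+O(t^5)$, together with $\sum_na_n^3=N^4/4-N^2/8$ and $\sum_na_n^5\le N^6$. Equation (6) becomes
$$\omega=\overline\omega\Big(1-\frac{N^2}{6\omega^2}+O\Big(\frac1{\omega^2}+\frac{N^4}{\omega^4}\Big)\Big).$$
In particular, $\omega^{-2}=\overline\omega^{-2}(1+O(N^2/\overline\omega^2))$. Substituting this back gives
$$\omega=\overline\omega-\frac{N^2}{6\overline\omega}+O\Big(\frac1{\overline\omega}+\frac{N^4}{\overline\omega^3}\Big)=\frac{N^2}{\pi q}-\frac{\pi q}6+O\Big(\frac{q^3}{N^2}\Big).$$

**Case $\omega<N$.** By (7), $q\ge N/4$. Every term of the expansion is then $O(N)=O(q^3/N^2)$, so the expansion holds.

For the order estimate, put $p=N-q\ge1$ and $u=N/\max\{\omega,1\}$. Then
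$$p=\frac2\pi\sum_n\arctan\frac\omega{a_n}\asymp\sum_n\min\Big\{\frac\omega{a_n},1\Big\}\asymp\omega\log(eu).$$
The first step subtracts (6) from $N\pi/2$. The second uses $\arctan t\asymp\min\{t,1\}$. The third sums the harmonic series.

If $\omega\ge1$, this gives $N/p\asymp u/\log(eu)$. If $\omega<1$, then $u=N$ and $1\le p\le C\log(eu)$. In both cases $c\sqrt u\le N/p\le Cu$. Since $N/p\ge1$, it follows that $\log(eN/p)\asymp\log(eu)$. Therefore $\omega\asymp p/\log(eN/p)$, which is the claim because $N/q\asymp1$. ∎
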